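# Accelerated Speculative Sampling as a Posterior: A Short Proof by Reversed Coupling

Claude

*Autonomous unpublished manuscript*

## Abstract

Accelerated Speculative Sampling (ASpS) lets a large language model emit several tokens per forward pass by checking a whole draft from a cheaper reference model. Hu & Huang (2024) proved that it reproduces the target distribution and yields at least as many tokens on average as ordinary Speculative Sampling (SpS). We give a simpler proof by exchanging the roles of the two models: the target writes the output, and the draft tries to copy it. The output of this process is correct by construction. The recursion that defines ASpS is, line for line, Bayes' rule for the output given the draft, so ASpS is correct too. The proof needs no backward induction and no martingale. It covers infinite trees, zero probabilities and drafts of unbounded length, with no moment assumption.

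## 1. Introduction

A large language model (LLM) normally spends one forward pass on each token. Speculative Sampling (Chen et al., 2023; Leviathan et al., 2023) lowers this cost. A small reference model writes a draft, the target model scores it in one pass, and a randomized rule keeps a prefix of the draft and adds a token.

Hu & Huang (2024) improved the rule. Their main result is that the new rule, ASpS, samples a sub-distribution of the target, converges to the target when repeated, and produces at least as many tokens as SpS in expectation. Sun et al. (2025) analyzed the same rule, in a different form, as block verification.

Correctness is harder to see for ASpS than for SpS, because the fate of a draft token depends on the tokens after it. The earlier proofs therefore average over the rest of the draft, by optional stopping or by an induction that starts at its far end. We observe that this dependence disappears when the same joint distribution is generated from the target's side. There, a token that enters the output is never withdrawn.

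In Section 2, we recall the symmetry of the one-token coupling, and in Section 3 we reverse a small example. In Section 4, we reduce the required theory of tree distributions to one identity. In Section 5, we define the reversed chain and state the main theorem. Appendices A and B contain all the proofs, which use only elementary probability.

The contributions are as follows:

- We identify SpS and ASpS as posterior distributions in one explicit Markov chain. The sub-sampler property and the comparison of the two methods follow at once (Theorems 5.5–5.7 of Hu & Huang).
- We prove their composition and convergence results (their Theorems 4.17–4.20) by summing one identity over rounds and taking its limit.

The algorithms and these guarantees are not new. Our contribution is the proof.

## 2. Background

Let $p$ and $q$ be the target and reference laws of a single token, and write $x_+=\max(x,0)$. Under SpS, the draft token $a$ and the output token $b$ follow the classical maximum coupling (Lindvall, 1992):

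$$
C(a,b)=\mathbb I(a=b)\min(p(a),q(a))+\frac{(q(a)-p(a))_+\,(p(b)-q(b))_+}{\mathrm{TV}(p,q)}, \tag{1}
$$

where the last term is absent if $p=q$.

This formula is symmetric in the two models. We can therefore generate it by drawing the output $b\sim p$ first. The draft copies $b$ with probability $\min(1,q(b)/p(b))$, and otherwise draws a token in proportion to $(q-p)_+$. In this order, the law of the output needs no proof.

## 3. Preliminary

Consider the example in Table 3 of Hu & Huang (2024), with tokens A, B, C. The first token has target law $(0.3,0.4,0.3)$ and reference law $(0.5,0.3,0.2)$. The draft continues only after A, where the target is uniform and the reference is $(0.4,0.4,0.2)$.

Let the target move first, as in Section 2. The draft always copies A. It refuses mass $0.1$ of B and mass $0.1$ of C, and writes A instead. Given that the draft is A, the output is thus A, B or C with probabilities $0.6$, $0.2$ and $0.2$.

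In the first case the target proposes a second token. This gives conditional masses $(0.2,0.2,0.2)$, which fit under $(0.4,0.4,0.2)$, so the draft can copy every proposal. In the other two cases the output is finished, and the draft supplies the missing masses $(0.2,0.2,0)$. Table 1 shows the result.

| Output \ Draft | AA | AB | AC | B | C |
|---|---|---|---|---|---|
| AA | 0.1 | 0 | 0 | 0 | 0 |
| AB | 0 | 0.1 | 0 | 0 | 0 |
| AC | 0 | 0 | 0.1 | 0 | 0 |
| B | 0.05 | 0.05 | 0 | 0.3 | 0 |
| C | 0.05 | 0.05 | 0 | 0 | 0.2 |

*Table 1. The joint law when the target moves first.*

This is exactly the ASpS coupling of the example. Section 5 shows that the agreement is general.

## 4. Tree Monte Carlo (TMC)

The definitions in this section are those of Hu & Huang (2024), in lighter notation.

### 4.1. Tree Distribution and Sub-Distribution

**Definition 4.1 (Tree Space).** A tree space is a set $S$ of finite sequences, called paths, that contains the empty path $\varepsilon$ and is closed under taking prefixes. We write $\sigma+a$ for $\sigma$ followed by $a$, and $\sigma\le s$ when $\sigma$ is a prefix of $s$. Each child set $\Sigma(\sigma)=\{a:\sigma+a\in S\}$ is finite, so $S$ is countable. A *leaf* is a path without children.

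**Definition 4.2 (Tree Distribution).** A tree distribution $P$ is given by a probability measure $\widehat P$ on $S$. Put

$$P(\sigma)=\widehat P(\{s:s\ge\sigma\}),\qquad \operatorname{supp}(P)=\{\sigma:P(\sigma)>0\}.$$

For $\sigma\in\operatorname{supp}(P)$, put $P(a|\sigma)=P(\sigma+a)/P(\sigma)$, and let $P_{|\sigma}$ be $P$ conditioned on $\{s:s\ge\sigma\}$. We call $P$ *leaf-only* if $\widehat P$ is carried by the leaves. In that case $P(\cdot|\sigma)$ sums to one at every non-leaf $\sigma\in\operatorname{supp}(P)$.

**Definition 4.3 (Sub-Distribution).** We write $P'\preceq P$ if for every $\sigma\in\operatorname{supp}(P')\cap\operatorname{supp}(P)$ there is $c\in[0,1]$ with $P'(\cdot|\sigma)=cP(\cdot|\sigma)$.

For a leaf-only target, this says that whenever a sample continues, its next token follows the target.

**Lemma 4.4.** *Let $P$ be leaf-only, let $z\in\operatorname{supp}(P)$, and let $Z\ge z$ be a random path. The law of $Z$ is a sub-distribution of $P_{|z}$ if and only if*

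$$\Pr(Z\ge\sigma+a)=\Pr(Z>\sigma)\,P(a|\sigma) \tag{2}$$

*for all $\sigma\ge z$ in $\operatorname{supp}(P)$ and all $a\in\Sigma(\sigma)$.*

### 4.2. Sub-Sampler and Its Convergence

**Definition 4.5 (Prefix Sub-Sampler).** A prefix sub-sampler of $P$ maps each path $z$ to a random path $Z\ge z$, whose law is a sub-distribution of $P_{|z}$ whenever $z\in\operatorname{supp}(P)$. It is *non-degenerate* if $\Pr(Z=z)<1$ for every non-leaf $z$. We only need this for $z\in\operatorname{supp}(P)$.

**Theorem 4.6 (Composition and Convergence).** *Let $P$ be leaf-only and $Z_0=z\in\operatorname{supp}(P)$. Obtain each $Z_n$ from $Z_{n-1}$ by a prefix sub-sampler of $P$, using fresh randomness.*

*(a) The law of $Z_n$ is a sub-distribution of $P_{|z}$, and $\Pr(Z_n\ge\sigma)$ is nondecreasing in $n$ for every $\sigma$.*

*(b) If all rounds use the same non-degenerate sub-sampler, then $\Pr(Z_n\ge\sigma)\to P_{|z}(\sigma)$ for every $\sigma$. Moreover, the total variation distance between the law of $Z_n$ and $\widehat{P_{|z}}$ decreases monotonically to zero.*

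## 5. Accelerated Speculative Sampling (ASpS)

### 5.1. The Two Samplers

Fix a leaf-only target $P$ and a *pseudo leaf-only* reference $Q$ on the same tree space. The latter means that $\widehat Q(\{\sigma\})\in\{0,Q(\sigma)\}$ for each $\sigma\in\operatorname{supp}(Q)$. We call $\sigma$ *final* in the second case. In the first case, $Q(\cdot|\sigma)$ sums to one.

Both samplers attach to each draft prefix $\sigma\in\operatorname{supp}(Q)$ a weight function $N_\sigma$ on candidate outputs. We put $w(\sigma)=N_\sigma(\sigma)$.

**Definition 5.1 (SpS and ASpS).** Let $N_\varepsilon$ be the point mass at $\varepsilon$. At a non-final $\sigma\in\operatorname{supp}(Q)$, abbreviate $p=P(\cdot|\sigma)$, $q=Q(\cdot|\sigma)$ and $w=w(\sigma)$, and set

$$
m=wp,\qquad
m_{\rm ref}=\begin{cases}wq&\text{SpS},\\ q&\text{ASpS},\end{cases}\qquad
r=\frac{(m_{\rm ref}-m)_+}{R},\qquad
\rho=\begin{cases}q&\text{SpS},\\ r&\text{ASpS},\end{cases}
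$$

where $R=\sum_a(m_{\rm ref}(a)-m(a))_+$. For $q(a)>0$, define $N_{\sigma+a}$ by

$$
q(a)\,N_{\sigma+a}(s)=
\begin{cases}
\min(m(a),m_{\rm ref}(a)) & s=\sigma+a,\\
(m(b)-m_{\rm ref}(b))_+\;r(a) & s=\sigma+b,\ b\ne a,\\
N_\sigma(s)\,\rho(a) & s\ne\sigma,\ \operatorname{len}(s)\le\operatorname{len}(\sigma),
\end{cases} \tag{3}
$$

and by zero elsewhere. The sampler draws a draft $X\sim\widehat Q$ and then a path $s\sim N_X$. If $s=X$ and $X$ is not a leaf, it appends a token from $P(\cdot|X)$. We write $P_{\rm s}$ for the distribution of the result.

This is the recursion in Section 5.1 of Hu & Huang, multiplied by $q(a)$. Their $P_{\rm ref}$ is our $Q$, their $\widehat{P_{N\lessapprox}}(\{s\};\sigma)$ is our $N_\sigma(s)$, and the appended token gives their $P_{N\approx}$.

Two conventions cover the undefined cases. We take $m=0$ when $w=0$, which by (3) includes every $\sigma\notin\operatorname{supp}(P)$. We take $r=q$ when $R=0$, and the proof will show that this choice has no effect.

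### 5.2. Construct the Reference Sample from the Target

**Definition 5.2 (Reversed Chain).** The state is a pair $(\sigma,s)$ consisting of a draft and an output, initially $(\varepsilon,\varepsilon)$. While $\sigma$ is not final, take the following step, with the quantities of Definition 5.1 evaluated at $\sigma$.

- **Together ($s=\sigma$).** Draw $b\sim p$ and append it to the output. With probability $\min(1,m_{\rm ref}(b)/m(b))$, the draft *copies* $b$. Otherwise it *refuses* $b$ and appends a token drawn from $r$.
- **Apart ($s\ne\sigma$).** The output stays fixed, and the draft appends a token drawn from $\rho$.

Once $\sigma$ is final, append a token from $P(\cdot|\sigma)$ to the output if $s=\sigma$ and $\sigma$ is not a leaf. Then halt.

The chain calls the target once per token, so it serves only as a tool of analysis. Its three kinds of step (copy, refuse, stay apart) are the three lines of (3).

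**Lemma 5.3 (The Samplers Are Posteriors).** *In the reversed chain, the draft visits each $\sigma\in\operatorname{supp}(Q)$ with probability $Q(\sigma)$. Given that it does, the output at the moment of arrival has law $N_\sigma$. Consequently, the chain halts almost surely, and its last output has distribution $P_{\rm s}$.*

The output of the chain grows only by fresh draws from the target. This gives the main theorem.

**Theorem 5.4 (Main Theorem; Hu & Huang, 2024).** *Let $P$ be leaf-only and $Q$ pseudo leaf-only.*

*(a) For both SpS and ASpS, $P_{\rm s}\preceq P$.*

*(b) We have $w^{\rm ASpS}\ge w^{\rm SpS}$ on $\operatorname{supp}(Q)$, and $P_{\rm s}^{\rm ASpS}(\sigma)\ge P_{\rm s}^{\rm SpS}(\sigma)$ for all $\sigma\in S$. Hence the expected output length of ASpS, finite or infinite, is at least that of SpS.*

*(c) For each $z\in\operatorname{supp}(P)$, let $Q_z$ be a pseudo leaf-only distribution carried by $\{s:s\ge z\}$. Either method, run at prefix $z$ with target $P_{|z}$ and reference $Q_z$, is a non-degenerate prefix sub-sampler of $P$. Its iterates from $z$ therefore converge to $P_{|z}$, pointwise and monotonically in total variation.*

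Part (b) does not need the original assumption that the draft has finite expected length.

### 5.3. Application to LLM

Take $S$ to be the token strings, ended by the end-of-sequence token or by a length limit. An LLM whose generation stops almost surely is then a leaf-only distribution. Drafting up to $d$ tokens gives a pseudo leaf-only reference. So does any almost surely terminating rule that decides when to stop from the tokens drafted so far. Theorem 5.4 applies in all these cases.

## 6. Related Works

### 6.1. Earlier Proofs

#### 6.1.1. Differences from the Original Proof

Hu & Huang (2024) compute two averaging identities for $N_\sigma$ (their Lemmas B.5 and B.6). They extend the first over the rest of the draft by optional stopping (Theorem A.19 and Lemma B.7), and then check a cross-product criterion (Theorem A.16). Their length comparison uses optional stopping again. Their convergence proof uses a triangular matrix iteration and a truncation of the tree. None of these steps appears here. We keep only their short induction for $w^{\rm ASpS}\ge w^{\rm SpS}$.

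#### 6.1.2. Differences from Proofs for Block Verification

Block verification (Sun et al., 2025) is ASpS in other coordinates, so its proofs are the closest competitors. To see the correspondence, take a draft $x$ of length $L$, index quantities by the prefix $x_{1:i}$, and suppose that all $R_i>0$. Put $h_i=1-(1-w_i)/R_i$ for $i<L$, and $h_L=w_L$. Since $r_i(x_{i+1})/q_i(x_{i+1})=(1-w_{i+1})/R_i$, unrolling (3) gives

$$N_x(x_{1:i}+b)=\frac{(w_ip_i(b)-q_i(b))_+}{R_i}\prod_{j=i+1}^{L}(1-h_j)\qquad(b\ne x_{i+1}).$$

This is their rule, which tests prefixes independently with probabilities $h_j$ and keeps the longest that passes. Our proofs do not use this correspondence.

For a fixed draft length, their argument is already much shorter than the original one, and Zhao & Chen (2026, Appendix B.3.3) give a compact version. It has three steps:

1. Compute the conditional mean of $w_{i+1}$.
2. Work backward from the end of the draft to show that $w_i$ is the conditional probability of keeping $x_{1:i}$.
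3. Add the accepted and residual masses to recover the target law.

In our proof, the counterpart of the first step is the check that the draft has law $Q$. That check amounts to saying that (3) defines a probability distribution, which the algorithm needs in any case. The other two steps are replaced by reading (3) as the transition rule of a chain. Since nothing starts from the end of the draft, unbounded drafts require no further argument.

Sun et al. (2025) and Thomas et al. (2026) also prove that the rule is optimal among valid verification rules. That statement is not part of the theorem considered here.

### 6.2. Ideas Shared with Earlier Work

Weng et al. (2025) motivate their rule by padding $wp$ with a dummy outcome of mass $1-w$ and coupling the result with $q$; see also Weng et al. (2026). One ASpS step of our chain has this joint law, with "apart" as the dummy outcome. Those papers sample it from the draft's side and prove correctness by induction on the draft tree.

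Viewing an exact output as a stopped target sequence is also known (Hu et al., 2026; Lee et al., 2026). The node budgets of Thomas et al. (2026) and the change of measure of Kim et al. (2026) describe block verification along target paths. Daliri et al. (2024) obtain correctness by construction for a different coupling, based on shared randomness. The update in Lemma 5.3 is the standard forward recursion for a hidden Markov model (Rabiner, 1989).

We have not found in earlier work the chain of Definition 5.2, or the proof of correctness by identifying (3) with its posterior.

## 7. Conclusion

ASpS samples the conditional law of a stopped target sequence, given a draft that tried to copy it. This explains why later draft tokens affect the acceptance of earlier ones: they are evidence about whether the copying has already failed. It also reduces the correctness of ASpS to the calculation behind a one-token maximum coupling.

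## References

Chen, C., Borgeaud, S., Irving, G., Lespiau, J.-B., Sifre, L., and Jumper, J. Accelerating large language model decoding with speculative sampling. arXiv:2302.01318, 2023.

Daliri, M., Musco, C., and Suresh, A. T. Coupling without communication and drafter-invariant speculative decoding. arXiv:2408.07978, 2024.

Hu, S., Ren, X., Lu, Z., and Zhou, P. Where draft trees lose target mass: Exit-guided speculative decoding. arXiv:2610.11750, 2026.

Hu, Z. and Huang, H. Accelerated speculative sampling based on Tree Monte Carlo. In *ICML*, PMLR 235, pp. 19216–19251, 2024.

Kim, S., Koo, J., Kim, H., et al. BV loss: Block verification-aware loss for block diffusion speculative decoding. arXiv:2609.34832, 2026.

Lee, J., Jang, G., Nam, C., et al. Understanding target probability reuse in speculative decoding. arXiv:2610.29210, 2026.

Leviathan, Y., Kalman, M., and Matias, Y. Fast inference from transformers via speculative decoding. In *ICML*, pp. 19274–19286, 2023.

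Lindvall, T. *Lectures on the Coupling Method*. Wiley, 1992.

Rabiner, L. R. A tutorial on hidden Markov models and selected applications in speech recognition. *Proceedings of the IEEE*, 77(2):257–286, 1989.

Sun, Z., Mendlovic, U., Leviathan, Y., Aharoni, A., Ro, J. H., Beirami, A., and Suresh, A. T. Block verification accelerates speculative decoding. In *ICLR*, 2025. arXiv:2403.10444.

Thomas, R., Hidary, D., and Pal, A. Greedy multi-path block verification for faster decoding in speculative sampling. arXiv:2602.16961, 2026.

Weng, Y., Hu, Q., Chen, X., et al. Traversal verification for speculative tree decoding. arXiv:2505.12398, 2025.

Weng, Y., Hu, Q., and Yairi, T. UniVer: A unified perspective for multi-step and multi-draft speculative decoding. arXiv:2605.04543, 2026.

Zhao, T. and Chen, C. Coherent parallel drafting for speculative decoding in looped language models. arXiv:2612.19421, 2026.

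## A. Tree Monte Carlo (TMC)

*Proof of Lemma 4.4.* The support of $P_{|z}$ consists of the proper prefixes of $z$ and the paths $\sigma\ge z$ in $\operatorname{supp}(P)$. At a proper prefix, both distributions move toward $z$ with probability one. If $\sigma$ is a leaf or $\Pr(Z\ge\sigma)=0$, both conditions hold trivially.

At any other $\sigma$, the probabilities $P(\cdot|\sigma)$ sum to one. The only possible constant in Definition 4.3 is therefore $c=\Pr(Z>\sigma\mid Z\ge\sigma)$. With this constant, the definition is (2) divided by $\Pr(Z\ge\sigma)$. □

*Proof of Theorem 4.6.* (a) Monotonicity holds because $Z_n\ge Z_{n-1}$, whatever the target and the starting path.

Fix $\sigma\ge z$ in $\operatorname{supp}(P)$ and $a\in\Sigma(\sigma)$. If $Z_n>\sigma$, then exactly one round $k\le n$ has $Z_{k-1}\le\sigma<Z_k$, and that round fixes the token after $\sigma$. Every prefix $y$ of $\sigma$ lies in $\operatorname{supp}(P)$, so (2) applies to a round started at $y$. Hence

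$$
\begin{aligned}
\Pr(Z_n\ge\sigma+a)&=\sum_{k=1}^n\sum_{y\le\sigma}\Pr(Z_{k-1}=y,\ Z_k\ge\sigma+a)\\
&=\sum_{k=1}^n\sum_{y\le\sigma}\Pr(Z_{k-1}=y,\ Z_k>\sigma)\,P(a|\sigma)
=\Pr(Z_n>\sigma)\,P(a|\sigma).
\end{aligned}
$$

Thus $Z_n$ satisfies (2).

(b) Let $f(\sigma)=\lim_n\Pr(Z_n\ge\sigma)$. Each round spent at a non-leaf $\sigma\in\operatorname{supp}(P)$ leaves it forever with a fixed positive probability, so $\Pr(Z_n=\sigma)\to0$. The limit of the last display is therefore

$$f(\sigma+a)=f(\sigma)P(a|\sigma).$$

Since $f(z)=1$, induction gives $f=P_{|z}$ on all extensions of $z$; once both functions vanish along a path, they stay zero. Both equal one on prefixes of $z$ and zero on paths incomparable with $z$. This proves pointwise convergence.

In particular, $\Pr(Z_n=y)$ increases to $P_{|z}(y)$ at each leaf $y$. As $\widehat{P_{|z}}$ is carried by the leaves, the total variation distance equals

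$$\sum_{y\text{ leaf}}\big(P_{|z}(y)-\Pr(Z_n=y)\big),$$

which decreases to zero by dominated convergence. □

## B. Accelerated Speculative Sampling (ASpS)

*Proof of Lemma 5.3.* The first two claims hold at $\varepsilon$. Assume them at a non-final $\sigma$, and condition on the draft visiting $\sigma$. The pair is then together with probability $w$, so the target proposes $b$ with probability $wp(b)=m(b)$. In particular, the chain never divides by $m(b)=0$. It follows that

$$\Pr(b\text{ is copied})=\min(m(b),m_{\rm ref}(b)),\qquad \Pr(b\text{ is refused})=(m(b)-m_{\rm ref}(b))_+ .$$

*The next draft token has law $q$.* Let $E$ be the sure event for ASpS, and the event "together" for SpS. In both cases $\Pr(E)=\sum_b m_{\rm ref}(b)$, and on $E$ the draft either copies or draws from $r$. The second alternative thus has probability

$$\sum_b\big(m_{\rm ref}(b)-\min(m(b),m_{\rm ref}(b))\big)=R.$$

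So $r$ is never used when $R=0$, and

$$\Pr(E,\ \text{the draft appends }a)=\min(m(a),m_{\rm ref}(a))+R\,r(a)=m_{\rm ref}(a).$$

For ASpS this is $q(a)$. For SpS it is $wq(a)$, and the complement of $E$ adds $(1-w)q(a)$. Hence the unconditional probability of visiting $\sigma+a$ is $Q(\sigma)q(a)=Q(\sigma+a)$.

*The next output has conditional law $N_{\sigma+a}$.* The chain reaches $(\sigma+a,s)$ by a copy, by a refusal, or from a state that was already apart. A refused token $b$ has $r(b)=0$, so a refusal gives $a\ne b$. The probabilities of these three cases are the three lines of (3). Dividing by $q(a)$ completes the induction.

The draft therefore halts at each final $\sigma$ with probability $Q(\sigma)=\widehat Q(\{\sigma\})$, and these probabilities sum to one. Given that draft, the output has law $N_\sigma$, and the last step is the same as in Definition 5.1. □

*Proof of Theorem 5.4.* (a) Let $Z$ be the last output of the reversed chain, which has distribution $P_{\rm s}$ by Lemma 5.3. For a non-leaf $\sigma$, we have $Z>\sigma$ exactly when the chain visits $(\sigma,\sigma)$. The next output token is then a fresh draw from $P(\cdot|\sigma)$. Thus

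$$P_{\rm s}(\sigma+b)=\Pr(Z>\sigma)\,P(b|\sigma)=Q(\sigma)\,w(\sigma)\,P(b|\sigma), \tag{4}$$

where the products are read as zero outside $\operatorname{supp}(P)\cap\operatorname{supp}(Q)$. The first equality is (2), so $P_{\rm s}\preceq P$.

(b) Both weights equal one at $\varepsilon$ and vanish outside $\operatorname{supp}(P)$. Otherwise, with $t=p(a)/q(a)$, the first line of (3) reads

$$w^{\rm ASpS}(\sigma+a)=\min\big(t\,w^{\rm ASpS}(\sigma),\,1\big),\qquad w^{\rm SpS}(\sigma+a)=\min\big(t\,w^{\rm SpS}(\sigma),\,w^{\rm SpS}(\sigma)\big).$$

Since $w^{\rm SpS}\le1$, induction gives $w^{\rm ASpS}\ge w^{\rm SpS}$. By (4), the path probabilities are ordered in the same way. So are the expected lengths, because $\mathbb E[\operatorname{len}(Z)]=\sum_{\sigma\ne\varepsilon}P_{\rm s}(\sigma)$.

(c) At each proper prefix of $z$, both $P_{|z}$ and $Q_z$ choose the next token of $z$ with probability one. The reversed chain therefore reaches $(z,z)$ surely. Hence $Z\ge z$, and $Z>z$ unless $z$ is a leaf. Together with part (a), applied to the leaf-only target $P_{|z}$, this shows that the method is a non-degenerate prefix sub-sampler. Theorem 4.6 gives the convergence. □
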